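# A sharp trade-off between memory, stability angle and speed for general alternating-direction implicit iterations with many commuting directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general alternating-direction implicit (GADI) framework of Jiang, Su and Zhang splits a matrix into two parts, stores one vector, and converges unconditionally under definiteness assumptions. We determine how far this extends to $d$ commuting parts with eigenvalues in a sector $|\arg\lambda|\le\theta\le\pi/2$. We consider all stationary linear schemes that keep $m$ vectors between steps and use a fixed finite number of products and shifted solves with the parts. Put $p=\lceil (d-1)/m\rceil$. An unconditionally convergent scheme exists if and only if $p\theta\le\pi/2$, and the critical angle is attained with one solve per direction. We also determine the optimal speed for $\theta<\pi/2$, among fixed schemes that converge for positive spectra and whose shift and relaxation parameter are tuned. For eigenvalue moduli in $[1,\kappa]$, the best worst-case spectral radius is $1-\Theta(\kappa^{-\gamma})$, where $\gamma$ equals $p/(p+1)$ below the critical angle, $(p+1)/(p+2)$ at it, and $1$ above it.

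## 1. Introduction

Separable problems on tensor-product grids and tensor Sylvester equations lead to nonsingular linear systems
$$Ax=b,\qquad A=A_1+\dots+A_d,\qquad A_iA_j=A_jA_i,\qquad d\ge2. \tag{1.1}$$
A shifted solve with one direction $A_i$ is typically much cheaper than a solve with a sum of several. We study the limits of stationary iterations that treat the directions one at a time.

### 1.1. Background

Alternating-direction implicit (ADI) iterations go back to Peaceman, Rachford and Douglas [4, 13]. Jiang, Su and Zhang [10] collected the two-part methods in their GADI framework, which can be written as
$$x^{(k+1)}=x^{(k)}+(2-\omega)\alpha(\alpha I+A_2)^{-1}(\alpha I+A_1)^{-1}(b-Ax^{(k)}). \tag{1.2}$$
It converges for all $\alpha>0$ and $\omega\in[0,2)$ when $A_1$ is positive definite and $A_2$ is positive semidefinite or skew-Hermitian. They predict $\alpha$ by Gaussian process regression. Their main test matrix is a sum of three commuting directions, although they split it into only two parts.

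Douglas [3] extended ADI to more directions without storing more vectors. Hundsdorfer [7] showed that this scheme is stable on a sector exactly when the half-angle is at most $\pi/(2(d-1))$. This is the closest earlier result. See [8, Chapter IV] for variants with some real directions, and [6, 15] for schemes with more stages or stored values. To our knowledge, the published angle bounds concern particular schemes or families.

Memory lower bounds are known for general monotone operators. Ryu [14] proved that resolvent splittings of three operators need two vectors. Malitsky and Tam [11] proved that $d$ operators need $d-1$ vectors if each resolvent is used once per step, and [12] adds forward evaluations. Schemes with $d-1$ vectors are given in [1, 2, 11]. These lower bounds do not apply to (1.1), where the Douglas scheme already works with one vector on a small sector.

### 1.2. Challenges

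The first question is whether Hundsdorfer's angle is specific to the Douglas scheme. Extra stages, complex shifts or long cycles of shifts might improve it.

The second question concerns the range $1<m<d-1$. One would like to know the best angle for each amount of memory and to have schemes that attain it.

The third question is how much parameter selection can achieve. An answer requires a bound valid for all $(\alpha,\omega)$, however they are obtained.

### 1.3. Contribution

We answer these questions for the stationary schemes of Definition 2.1 and commuting directions. Convergence and speed are measured by the spectral radius. Throughout,
$$p=\left\lceil\frac{d-1}{m}\right\rceil .$$

- No $m$-vector scheme converges unconditionally beyond the angle $\pi/(2p)$. In particular, the Douglas angle is optimal among all one-vector schemes. For unequal angles we prove a necessary bin-packing condition (Theorem 2.4).
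- The angle $\pi/(2p)$ is attained for every $d$ and $m$, with one solve per direction. For example, five directions with angle $\pi/4$ need only two vectors, whereas the Douglas scheme stops at $\pi/8$ and the schemes of [1, 2, 11] store four. We also obtain the exact angle when some directions have nonnegative real spectra (Theorem 2.8).
- For $\theta<\pi/2$ and fixed schemes with tuned $(\alpha,\omega)$, we find the optimal exponent of the convergence rate (Theorems 3.2 and 3.3). On the three-dimensional test matrix of [10], split by direction, the optimal spectral radius is $1-\Theta(n^{-4/3})$ with one vector and $1-\Theta(n^{-1})$ with two or more.

### 1.4. Organization and notations

Section 2 defines the framework, proves the barrier and constructs the schemes. Section 3 treats parameter selection. Section 4 applies the results to convection-diffusion, and Section 5 concludes. Two proofs are deferred to Appendix A.

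Let $\Sigma_\theta=\{re^{\mathrm i\varphi}:r\ge0,\ |\varphi|\le\theta\}$. Commuting matrices can be triangularized simultaneously. The tuples $\lambda=(\lambda_1,\dots,\lambda_d)$ of corresponding diagonal entries are their *joint eigenvalues*.

The class $\mathcal C(\theta_1,\dots,\theta_d)$ consists of all nonsingular systems (1.1), of any order, in which $A_i$ has its spectrum in $\Sigma_{\theta_i}$. We write $\mathcal C(\theta)$ when all angles equal $\theta$. In the subclass $\mathcal C_\kappa(\theta)$, all eigenvalues of the $A_i$ have moduli in $[1,\kappa]$.

The spectral radius is denoted by $\rho$. We write $E_k(v_1,\dots,v_\ell)$ for the $k$th elementary symmetric polynomial divided by $\binom{\ell}{k}$, with $E_0=1$.

## 2. Algorithm framework

### 2.1. GADI framework for $d$ directions

Let $\mathcal R$ be the ring of functions
$$\frac{N(\lambda)}{\phi_1(\lambda_1)\cdots\phi_d(\lambda_d)},$$
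where $N$ and the $\phi_i$ are complex polynomials and no $\phi_i$ has a zero in $[0,\infty)$. These functions describe all finite programs made of linear combinations, products with the $A_i$, and solves with $\zeta I+A_i$ for $\zeta\notin(-\infty,0]$.

**Definition 2.1.** An *$m$-vector scheme* consists of matrices $S,G,P,Q$ over $\mathcal R$, of sizes $m\times m$, $m\times1$, $1\times m$ and $1\times1$, such that
$$\rho(I-S)<1,\qquad PS^{-1}G+Q=\frac1{\lambda_1+\dots+\lambda_d}\qquad\text{for all }\lambda\in(0,\infty)^d. \tag{2.1}$$
Given $\alpha>0$ and $\omega\in[0,2)$, put $\tau=1-\omega/2$, $\hat A=(A_1/\alpha,\dots,A_d/\alpha)$ and $\hat b=b/\alpha$. The iteration is
$$z^{(k+1)}=z^{(k)}+\tau\big(G(\hat A)\hat b-S(\hat A)z^{(k)}\big),\qquad x^{(k)}=P(\hat A)z^{(k)}+Q(\hat A)\hat b. \tag{2.2}$$
Its iteration matrix is $T(\alpha,\omega)=I-\tau S(\hat A)$. The scheme *converges* for a system if $\rho(T(\alpha,\omega))<1$. We set $\rho=\infty$ if a required solve is singular.

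Condition (2.1) says that the scheme solves scalar equations with positive terms. It implies the identity
$$\det S=(\lambda_1+\dots+\lambda_d)R,\qquad R=P\operatorname{adj}(S)G+Q\det S\in\mathcal R. \tag{2.3}$$
Commuting matrices can be substituted into (2.3), so convergence gives $x^{(k)}\to A^{-1}b$. By simultaneous triangularization, $\rho(T(\alpha,\omega))$ is the maximum of $\rho(I-\tau S(\lambda/\alpha))$ over the joint eigenvalues. It therefore suffices to study scalar tuples.

Only the vectors kept between steps are counted, and any fixed cycle of substeps counts as one step. Adaptive methods and operations with $A_i^*$ are outside the framework. The Douglas scheme is
$$G=\frac{2}{\prod_i(1+\lambda_i)},\qquad S=G\sum_i\lambda_i,\qquad P=1,\qquad Q=0, \tag{2.4}$$
and for $d=2$ this is (1.2).

**Table 1.** Schemes in the framework.

| Scheme | Vectors | Stability angle |
|---|---|---|
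| GADI (1.2), $d=2$ | $1$ | $\pi/2$ |
| Douglas (2.4) | $1$ | $\pi/(2(d-1))$ |
| GADI-ES (Section 2.3) | $m<d-1$ | $\pi/(2p)$ |
| Product-space scheme (2.6) | $d-1$ | $\pi/2$ |

Both the barrier and the construction rest on the next lemma. Its proof is the classical differentiation argument for Newton's inequalities [5], with the Gauss–Lucas theorem in place of Rolle's theorem.

**Lemma 2.2.** *Let $\Lambda\subset\mathbb C\setminus\{0\}$ be such that $\Lambda$ and $1/\Lambda$ are convex, and let $v\in\Lambda^\ell$. Then $E_k(v)\ne0$ for $0\le k\le\ell$. Put $q_k=E_k(v)/E_{k-1}(v)$. For $1\le k\le l\le\ell$ there are $l-k+1$ points of $\Lambda$ with arithmetic mean $q_k$ and harmonic mean $q_l$. In particular, $q_k\in\Lambda$.*

*Proof.* Call $(f_0,\dots,f_n)$ a $\Lambda$-sequence if $f_0\ne0$ and
$$\sum_{j=0}^n\binom nj f_jt^j=f_0\prod_{i=1}^n(1+tu_i)\quad\text{with all }u_i\in\Lambda .$$
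The derivative is $n\sum_j\binom{n-1}{j}f_{j+1}t^j$. By the Gauss–Lucas theorem, its zeros lie in the convex set $-1/\Lambda$. Deleting the first term therefore leaves a $\Lambda$-sequence. Reversal exchanges $\Lambda$-sequences and $(1/\Lambda)$-sequences, so the last term can be deleted as well.

Since $(E_0(v),\dots,E_\ell(v))$ is a $\Lambda$-sequence, so is every consecutive part of it. Hence no term vanishes. For the part $(E_{k-1}(v),\dots,E_l(v))$, comparing the first two and the last two coefficients gives $q_k=E_1(u)$ and $1/q_l=E_1(1/u)$. ∎

We use this to replace the $m$ eigenvalues of $S$, which are algebraic functions, by $m$ rational functions.

**Lemma 2.3.** *For every $m$-vector scheme there are nonzero rational functions $g_1,\dots,g_m$ of $\lambda$ with the following properties.*

*(i) We have $g_1\cdots g_m=(\sum_i\lambda_i)\,N(\lambda)/\prod_i\phi_i(\lambda_i)$, where $\phi_i(0)\neq0$ and $\deg_{\lambda_i}N<\deg\phi_i$ for every $i$.*

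*(ii) If $\rho(I-\tau S(\lambda))<1$, then every $g_j$ is finite at $\lambda$ and*
$$\operatorname{Re}g_j(\lambda)\ge1-\rho(I-\tau S(\lambda))>0. \tag{2.5}$$

*Proof.* Let $w$ be the tuple of eigenvalues of $S(\lambda)$. Each $E_j(w)$ is a constant multiple of a coefficient of the characteristic polynomial, so it belongs to $\mathcal R$. Put $g_j=E_j(w)/E_{j-1}(w)$.

Suppose that $\rho=\rho(I-\tau S(\lambda))<1$. The eigenvalues lie in the disc $\{u:|1-\tau u|\le\rho\}$. This disc does not contain $0$, so its reciprocal is also a disc. By Lemma 2.2, $g_j(\lambda)$ is defined and lies in the same disc. Thus $\tau\operatorname{Re}g_j\ge1-\rho$, which gives (ii) because $0<\tau\le1$. By (2.1), this applies on the positive orthant, so the $g_j$ are well-defined nonzero rational functions.

Their product is $\det S$. Write $R=N/\prod_i\phi_i$ in (2.3). On the positive orthant $|\det S|\le2^m$. Hence $R\to0$ as $\lambda_i\to\infty$, for all fixed positive values of the other variables. This forces $\deg_{\lambda_i}N<\deg\phi_i$. ∎

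**Theorem 2.4 (the barrier).** *Let $\theta_1,\dots,\theta_d\in[0,\pi/2]$. Suppose that, for one pair $(\alpha,\omega)$, an $m$-vector scheme converges for all scalar systems in $\mathcal C(\theta_1,\dots,\theta_d)$. Then, whichever angle is removed, the other $d-1$ angles can be divided into at most $m$ groups, each with sum at most $\pi/2$.*

*Proof.* We may take $\alpha=1$ and remove $\theta_1$. Choose positive numbers $h_1,\dots,h_d$, linearly independent over $\mathbb Q$, with $h_1$ the largest. Every nonzero polynomial has a unique term $c\lambda^\nu$ that maximizes $h\cdot\nu$. Taking quotients defines a leading term for every nonzero rational function, and leading terms are multiplicative.

Let $c_j\lambda^{\nu^{(j)}}$, with $\nu^{(j)}\in\mathbb Z^d$, be the leading term of $g_j$. Fix angles $|\varphi_i|\le\theta_i$ and set $\lambda_i=t^{h_i}e^{\mathrm i\varphi_i}$. As $t\to\infty$, the sum $\sum_i\lambda_i$ is eventually nonzero, and $g_j=c_j\lambda^{\nu^{(j)}}(1+o(1))$. By (2.5),
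$$\operatorname{Re}\big(c_je^{\mathrm i\,\nu^{(j)}\cdot\varphi}\big)\ge0 .$$
As $\varphi$ varies, $\nu^{(j)}\cdot\varphi$ fills an interval of length $2\sum_i|\nu^{(j)}_i|\theta_i$. Therefore
$$\sum_i|\nu^{(j)}_i|\,\theta_i\le\frac\pi2\qquad(1\le j\le m).$$
The leading term of $\sum_i\lambda_i$ is $\lambda_1$. Lemma 2.3(i) thus gives $\sum_j\nu_i^{(j)}\le-1$ for every $i\ge2$. Assign each $i\ge2$ to a group $j$ with $\nu^{(j)}_i\ne0$. The exponents are integers, so each group has sum at most $\pi/2$. ∎

For equal angles the condition is $p\theta\le\pi/2$. The next two subsections show that it is sufficient.

### 2.2. Product-space scheme for $p=1$

For $m\ge d-1$ we use the Douglas–Rachford iteration in a reduced product space, known from [1, 2]. It stores $z_2,\dots,z_d$ and computes
$$x=\big((d-1)I+\hat A_1\big)^{-1}\Big(\hat b+\sum_{i\ge2}z_i\Big),\quad y_i=(I+\hat A_i)^{-1}(2x-z_i),\quad z_i^+=z_i+\tau(y_i-x). \tag{2.6}$$
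Here and below, unused vectors can be appended to a scheme by replacing $S$ with $S\oplus I$.

**Lemma 2.5.** *Iteration (2.6) is a $(d-1)$-vector scheme that converges on $\mathcal C(\pi/2)$ for all $(\alpha,\omega)$. On $\mathcal C_\kappa(\theta)$ with $\theta<\pi/2$,*
$$\rho\big(T(\sqrt\kappa,0)\big)^2\le1-\frac{\cos\theta}{8\sqrt\kappa}.$$

*Proof.* See Appendix A.1. ∎

### 2.3. GADI-ES scheme for $p\ge2$

#### 2.3.1. The scheme

The name refers to elementary symmetric polynomials. Put
$$\ell=mp+1,\qquad \varepsilon=(100\ell)^{-2},\qquad \varepsilon_j=\varepsilon^{j(j+1)/2}.$$
Then $3\le d\le\ell<2d$. Set $A_i=0$ for $d<i\le\ell$, and let $B_i=I+A_i/\alpha$ and $B=(B_1,\dots,B_\ell)$.

**Algorithm 1 (one step of GADI-ES).** The stored vectors are $z_1,\dots,z_m$, and the output is $x=z_1$.

1. Form the right-hand side
$$y=\frac{\varepsilon_m}{\ell\alpha}(b-Az_1)-\sum_{j=1}^{m-1}\varepsilon_jE_{\ell-jp}(B)\,z_{m+1-j}.$$
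2. Solve $B_1\cdots B_d\,z_{m+1}=y$.
3. Set $z_j^+=z_j+\tau z_{j+1}$ for $1\le j\le m$.

Step 2 takes one solve per direction. Step 1 takes $O(d^2)$ products, by the usual recursion for elementary symmetric polynomials. At a fixed point $z_2=\dots=z_{m+1}=0$, and hence $Az_1=b$.

#### 2.3.2. Convergence of GADI-ES

Consider a scalar tuple $\lambda$, padded with zeros to length $\ell$. Put $v_i=1/(1+\lambda_i)$ and $\mu=E_1(\lambda)$. Since $E_{\ell-k}(1/v)\prod_iv_i=E_k(v)$, the eigenvalues $w$ of $S(\lambda)$ are the roots of
$$\sum_{j=0}^m\varepsilon_ja_j(-w)^{m-j}=0,\qquad a_j=E_{jp}(v)\ \ (j<m),\qquad a_m=\mu E_\ell(v). \tag{2.7}$$

We will show that these roots are close to $\varepsilon^jr_j$, where $r_j=a_j/a_{j-1}$. Separating roots by rapidly decreasing coefficient ratios is a classical device; see Hutchinson [9]. At the critical angle, however, $r_j$ can approach the imaginary axis in argument, so a small relative error is not enough. The error in the argument must be small compared with
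$$\delta_j=\frac\pi2-|\arg r_j|.$$
Part (ii) of the next lemma provides this control.

**Lemma 2.6.** *Let $p\ge2$, $0\le\theta\le\pi/(2p)$, $0\ne\lambda\in\Sigma_\theta^\ell$ and $M=\max_i|\lambda_i|$. Then all $a_j$ are nonzero, and the following bounds hold.*

*(i) For $1\le j\le m$,*
$$\frac{M}{2^p\ell(1+M)^{p+1}}\le|r_j|\le p\,\delta_j,\qquad \delta_j\ge\max\Big\{\frac\pi2-p\theta,\ \frac1{2p(1+M)}\Big\}.$$

*(ii) For $1\le i<j\le m$,*
$$|r_j/r_i|\le4,\qquad |\operatorname{Im}(r_j/r_i)|\le40\ell^2\min\{\delta_i,\delta_j\}.$$

*Proof.* See Appendix A.2. ∎

**Theorem 2.7.** *Under the assumptions of Lemma 2.6, for all $\tau\in(0,1]$,*
$$1-\rho(I-\tau S(\lambda))\ge \frac{c\,\tau M}{(1+M)^{p+1}}\max\Big\{\frac\pi2-p\theta,\ \frac1{1+M}\Big\},\qquad c=\frac{\varepsilon^m}{36\,p\,2^p\ell}. \tag{2.8}$$
*In particular, GADI-ES is an $m$-vector scheme that converges on $\mathcal C(\pi/(2p))$ for all $\alpha>0$ and $\omega\in[0,2)$.*

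*Proof.* Fix $j\in\{1,\dots,m\}$. Substitute $w=\varepsilon^jr_j/\xi$ in (2.7) and divide by the term of index $j-1$. The equation becomes $\xi=1+F(\xi)$, where
$$F(\xi)=\sum_{k=1}^{m-j}\varepsilon_k(-\xi)^{k+1}\prod_{i=1}^k\frac{r_{j+i}}{r_j}+\sum_{k=1}^{j-1}\varepsilon_k(-\xi)^{-k}\prod_{i=1}^k\frac{r_j}{r_{j-i}}.$$
On the disc $|\xi-1|\le1/2$ we have $|\xi|^{\pm1}\le2$. Since $\varepsilon_k\le\varepsilon^k$, Lemma 2.6(ii) gives
$$|F(\xi)|\le3\sum_{k\ge1}(8\varepsilon)^k<\frac12 .$$
By Rouché's theorem there is a solution $\xi_j$ in this disc. The roots $w_j=\varepsilon^jr_j/\xi_j$ satisfy $|w_{j+1}/w_j|\le12\varepsilon<1$. They are therefore distinct, and they exhaust the roots of (2.7).

Next we bound $\operatorname{Im}\xi_j$. Apply the inequality
$$\Big|\operatorname{Im}\prod_iu_i\Big|\le\sum_i|\operatorname{Im}u_i|\prod_{l\ne i}|u_l|$$
to each term of $F(\xi_j)$. Using Lemma 2.6(ii) and $|\operatorname{Im}\xi_j^{-1}|\le4|\operatorname{Im}\xi_j|$, we obtain
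$$|\operatorname{Im}\xi_j|\le\sum_{k\ge1}k(8\varepsilon)^k\big(4|\operatorname{Im}\xi_j|+40\ell^2\delta_j\big)\le40\varepsilon|\operatorname{Im}\xi_j|+400\varepsilon\ell^2\delta_j .$$
Thus $|\operatorname{Im}\xi_j|\le\delta_j/20$. Together with $\operatorname{Re}\xi_j\ge1/2$, $\sin\delta_j\ge2\delta_j/\pi$ and Lemma 2.6(i), this gives
$$\operatorname{Re}\frac1{w_j}\ge\frac{\frac12\sin\delta_j-\delta_j/20}{\varepsilon^j|r_j|}\ge\frac{\delta_j}{4\varepsilon^j|r_j|}\ge\frac1{4p\varepsilon}\ge1 .$$
Finally, $|w_j|\ge\frac23\varepsilon^j|r_j|$, so
$$1-|1-\tau w_j|^2=\tau|w_j|^2\Big(2\operatorname{Re}\frac1{w_j}-\tau\Big)\ge\tau|w_j|^2\operatorname{Re}\frac1{w_j}\ge\frac{\tau\varepsilon^j|r_j|\delta_j}{9}.$$
Now (2.8) follows from $1-\rho\ge(1-\rho^2)/2$ and Lemma 2.6(i). ∎

### 2.4. The optimal angle

**Theorem 2.8.** *Let $0\le\theta\le\pi/2$ and $1\le s\le d$. Consider the class $\mathcal C(\theta,\dots,\theta,0,\dots,0)$ with $s$ copies of $\theta$. An $m$-vector scheme that converges on this class for all $(\alpha,\omega)$ exists if and only if*
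$$\left\lceil\frac{\min\{s,d-1\}}{m}\right\rceil\theta\le\frac\pi2 . \tag{2.9}$$
*If (2.9) fails, no $m$-vector scheme converges on the whole class for even one pair $(\alpha,\omega)$.*

*Proof.* For necessity, remove the last angle in Theorem 2.4. There remain $\min\{s,d-1\}$ copies of $\theta$, and the pigeonhole principle gives (2.9).

For $s\ge d-1$, sufficiency follows from Lemma 2.5 and Theorem 2.7. For $s\le d-2$, take the corresponding scheme for $s+1$ directions, with $\lambda'=\sum_{i>s}\lambda_i$ as its last variable. Multiply $S$ and $G$ by
$$\chi=\frac{1+\lambda'}{\prod_{i>s}(1+\lambda_i)} .$$
In both constructions, $\lambda'$ enters the denominators of $S$ and $G$ only through a single factor $1+\lambda'$, and it does not enter $P$ or $Q$. The new entries therefore belong to $\mathcal R$, and $PS^{-1}G+Q$ is unchanged. On the class we have $0<\chi\le1$. The modification thus replaces $\tau$ by $\tau\chi\in(0,1]$, which preserves convergence. ∎

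**Remark 2.9.** For $s=d$ and $\theta>0$, the least memory is
$$m=\left\lceil\frac{d-1}{\lfloor\pi/(2\theta)\rfloor}\right\rceil .$$
An extra vector does not always help. For $d=5$, the optimal angles with $m=1,2,3,4$ are $\pi/8,\ \pi/4,\ \pi/4,\ \pi/2$.

## 3. Parameter selection

We now fix a scheme and let $(\alpha,\omega)$ depend on the system, as in [10]. The other coefficients of the scheme stay fixed. This excludes, for example, shift cycles whose ratios depend on $\kappa$. For $0\le\theta<\pi/2$, define
$$\gamma=\begin{cases}p/(p+1),&p\theta<\pi/2,\\ (p+1)/(p+2),&p\theta=\pi/2,\\ 1,&p\theta>\pi/2.\end{cases}$$

### 3.1. A lower bound for all parameters

**Lemma 3.1.** *For every $m$-vector scheme there are rational functions $g,\tilde g$ of one variable, an integer $\nu\ge p$ and a constant $c_0\ne0$ such that*
$$g(t)=O(|t|)\quad(t\to0),\qquad \tilde g(t)=c_0t^{-\nu}+O(|t|^{-\nu-1})\quad(t\to\infty),$$
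*and the following holds. If the scheme converges for a system with joint eigenvalue $(\zeta,\dots,\zeta)$, then*
$$0<1-\rho(T(\alpha,\omega))\le\min\{\operatorname{Re}g(\zeta/\alpha),\ \operatorname{Re}\tilde g(\zeta/\alpha)\}.$$

*Proof.* Restrict the functions of Lemma 2.3 to $\lambda=(t,\dots,t)$. They are finite and nonzero for $t>0$, so the restrictions are nonzero rational functions. Their product is $O(|t|)$ at zero and $O(|t|^{1-d})$ at infinity. Orders of rational functions are integers. Hence one factor vanishes at zero, and one factor vanishes at infinity to order at least $\lceil(d-1)/m\rceil$. Apply (2.5) to these factors. ∎

**Theorem 3.2.** *Fix an $m$-vector scheme and $0\le\theta<\pi/2$. There are $C>0$ and $\varphi\in[-\theta,\theta]$ with the following property. For every $\kappa\ge1$ and every system having both $(1,\dots,1)$ and $\kappa e^{\mathrm i\varphi}(1,\dots,1)$ as joint eigenvalues,*
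$$\rho(T(\alpha,\omega))\ge1-C\kappa^{-\gamma}\qquad\text{for all }\alpha>0,\ \omega\in[0,2).$$
*One such system in $\mathcal C_\kappa(\theta)$ is $A_1=\dots=A_d=\operatorname{diag}(1,\kappa e^{\mathrm i\varphi})$.*

*Proof.* We may assume $\Gamma=1-\rho(T(\alpha,\omega))>0$. Since $\Gamma\le1$, the asymptotic bounds below extend to all $\alpha$ and $\kappa$ after enlarging the constants. Lemma 3.1 with $\zeta=1$ gives $\Gamma\le C_1/\alpha$.

If $p\theta<\pi/2$, take $\varphi=0$. The second eigenvalue gives $\Gamma\le C_2(\alpha/\kappa)^p$. Hence $\Gamma^{p+1}\le C_1^pC_2\kappa^{-p}$.

If $p\theta=\pi/2$, then $\nu\theta\ge\pi/2$, and we can choose $\varphi$ with $\operatorname{Re}(c_0e^{-\mathrm i\nu\varphi})\le0$. Now $\Gamma\le C_2(\alpha/\kappa)^{p+1}$. Hence $\Gamma^{p+2}\le C_1^{p+1}C_2\kappa^{-(p+1)}$.

If $p\theta>\pi/2$, we can choose $\varphi$ with $\operatorname{Re}(c_0e^{-\mathrm i\nu\varphi})<0$. Then $\operatorname{Re}\tilde g(te^{\mathrm i\varphi})<0$ for all $t$ above some $t_0$. Convergence forces $\kappa/\alpha\le t_0$, so $\Gamma\le C_1t_0/\kappa$. ∎

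### 3.2. Quasi-optimal parameters

**Theorem 3.3.** *For all $d$, $m$ and $0\le\theta<\pi/2$, there are an $m$-vector scheme with one solve per direction and constants $c,K>0$ such that*
$$\rho\big(T(K\kappa^\gamma,0)\big)\le1-c\,\kappa^{-\gamma}\qquad\text{on }\mathcal C_\kappa(\theta),\text{ for all }\kappa\ge1.$$
*If $p\theta\le\pi/2$, one can take $K=1$.*

*Proof.* For $p=1$ this is Lemma 2.5.

For $p\ge2$ and $p\theta\le\pi/2$, use GADI-ES. Let $k=p$ below the critical angle and $k=p+1$ at it, so that $\gamma=k/(k+1)$. At each scaled joint eigenvalue, (2.8) gives $1-\rho\ge c\min\{M,M^{-k}\}$ for some $c>0$, where $1/\alpha\le M\le\kappa/\alpha$. For $\alpha=\kappa^\gamma$, both terms in the minimum are at least $\kappa^{-\gamma}$.

For $p\theta>\pi/2$, use (2.4) with $\alpha=K\kappa$. Let $\zeta$ be the sum of the entries of a scaled joint eigenvalue. Then $\zeta\in\Sigma_\theta$ and $\cos\theta/(K\kappa)\le|\zeta|\le d/K$. Moreover, $S=2\zeta(1+O(1/K))$ uniformly. Therefore
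$$|1-S|^2\le1-\big(4\cos\theta-O(1/K)\big)|\zeta| ,$$
and a sufficiently large fixed $K$ proves the claim. ∎

**Remark 3.4.** Above the critical angle, tuning $(\alpha,\omega)$ yields only the worst-case order $1-\Theta(1/\kappa)$. Richardson iteration attains this order without any solves.

## 4. The convection-diffusion equation

Consider $-\Delta u+a\sum_iu_{x_i}=f$ on $[0,1]^d$, with $a\ge0$ and Dirichlet data. Centered differences with $n$ interior points per direction give the Kronecker sum of $d$ copies of
$$L=\operatorname{Tridiag}(-1-\beta,\,2,\,-1+\beta),\qquad\beta=\frac{a}{2n+2}.$$
We take the $d$ Kronecker terms as the $A_i$. For $d=3$ and $a=1$, their sum is the test matrix of [10, Section 4.1]. The eigenvalues of $L$ are
$$\zeta_k=2-2\sqrt{1-\beta^2}\,\cos\frac{k\pi}{n+1},\qquad1\le k\le n,$$
and every $d$-tuple of them is a joint eigenvalue.

**Corollary 4.1.** *Fix $\beta\ge0$. An $m$-vector scheme that converges for these systems for all $n$, $\alpha$ and $\omega$ exists if and only if*
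$$\beta\cos\frac{\pi}{2p}\le1 .$$
*In three dimensions, one vector suffices exactly when $\beta\le\sqrt2$.*

*Proof.* For $\beta\le1$ the $\zeta_k$ are positive. For $\beta>1$ they lie in $\Sigma_\theta$ with $\theta=\arccos(1/\beta)$. Theorem 2.8 gives sufficiency.

If the inequality fails, then $p\theta>\pi/2$. With $c_0,\nu$ from Lemma 3.1, we have $\operatorname{Re}(c_0e^{-\mathrm i\nu\varphi})<0$ on an open subinterval of $(-\theta,\theta)$. For large $n$, some $\arg\zeta_k$ lies in this interval. Then $\operatorname{Re}\tilde g(\zeta_k/\alpha)<0$ for small $\alpha$, and the scheme converges for no $\omega$. ∎

**Corollary 4.2.** *Let $a=1$. Every fixed $m$-vector scheme satisfies*
$$\inf_{\alpha,\omega}\rho(T(\alpha,\omega))\ge1-Cn^{-2p/(p+1)},$$
*with $C$ independent of $n$. The schemes of Sections 2.2 and 2.3 attain this order.*

*Proof.* The eigenvalues are positive, and $\kappa=\zeta_n/\zeta_1=\Theta(n^2)$. Divide the system by $\zeta_1$ and apply Theorems 3.2 and 3.3 with $\theta=0$. ∎

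## 5. Conclusions

For commuting directions, the integer $p=\lceil(d-1)/m\rceil$ determines how far the stationary GADI framework extends. The largest angle of unconditional convergence is $\pi/(2p)$. For fixed schemes with tuned $(\alpha,\omega)$ and $\theta<\pi/2$, the optimal rate exponent depends only on $p$ and on whether $\theta$ lies below, at or above this angle.

Two questions remain. First, the value of $\varepsilon$ in GADI-ES was chosen to shorten the proof and makes the constant in (2.8) very small. We make no claim of practical efficiency, and better coefficients should be sought. Second, for several distinct nonzero angles we have proved only the necessary condition of Theorem 2.4, and the exact least memory is left open.

## Appendix A. Proofs

### A.1. Proof of Lemma 2.5

Consider scalars with $\operatorname{Re}\lambda_i\ge0$ and $\sum_i\lambda_i\ne0$. Equations (2.6) give
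$$\lambda_1x=\hat b+\sum_{i\ge2}(z_i-x),\qquad\lambda_iy_i=2x-z_i-y_i .$$
If all $y_i=x$, adding these equations gives $(\sum_i\lambda_i)x=\hat b$. Thus fixed points solve the system.

Let $\hat b=0$, and put
$$W=\operatorname{Re}\lambda_1|x|^2+\sum_{i\ge2}\operatorname{Re}\lambda_i|y_i|^2,\qquad Y=\sum_{i\ge2}|x-y_i|^2 .$$
The same equations give $\sum_{i\ge2}\operatorname{Re}\big(z_i\overline{(x-y_i)}\big)=W+Y$. Hence
$$\|z^+\|^2=\|z\|^2-2\tau(W+Y)+\tau^2Y\le\|z\|^2-\tau(2W+Y).$$
If $Y=0$, then $x=0$ and $z=0$. The step is therefore a strict contraction.

For the rate, the scaled eigenvalues satisfy $\kappa^{-1/2}\le|\lambda_i|\le\kappa^{1/2}$. Thus
$$|1-\lambda_i|^2\le1+|\lambda_i|^2\le\frac{2\sqrt\kappa}{\cos\theta}\operatorname{Re}\lambda_i .$$
Since $z_i=2(x-y_i)+(1-\lambda_i)y_i$, we obtain
$$\|z\|^2\le8Y+\frac{4\sqrt\kappa}{\cos\theta}W\le\frac{8\sqrt\kappa}{\cos\theta}(2W+Y).$$
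Taking $\tau=1$ completes the proof. ∎

### A.2. Proof of Lemma 2.6

Put $\vartheta=\pi/(2p)\le\pi/4$. Concavity of $\sin$ and of $\log\cos$ gives
$$\sin\vartheta\ge1/p,\qquad\cos^{-2p}\vartheta\le4 .$$
Because the sector has opening at most $\pi/2$, a sum of points of $\Sigma_\vartheta$ is at least as large in modulus as each of its terms.

**Step 1: the ratios $q_k$.** The set $1+\Sigma_\vartheta$ is an intersection of two closed half-planes that miss $0$. Its reciprocal $\Lambda$ is an intersection of two closed discs with the boundary point $0$ removed, so $\Lambda$ is convex. By Lemma 2.2, the ratios $q_k=E_k(v)/E_{k-1}(v)$ belong to $\Lambda$. In particular, $q_k\in\Sigma_\vartheta$ and $0<|q_k|\le1$. Also $|\mu|\ge M/\ell>0$, so all $a_j$ are nonzero.

For $0\ne u\in\Sigma_\vartheta$, define $\sigma(u)=\sin(\vartheta-\arg u)\ge0$, and write $\sigma_k=\sigma(q_k)$. Then
$$|u|\sigma(u)=\operatorname{Im}(e^{\mathrm i\vartheta}\bar u),\qquad\sigma(u)/|u|=\operatorname{Im}(e^{\mathrm i\vartheta}/u). \tag{A.1}$$
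Since $1/q_k\in1+\Sigma_\vartheta$, the second identity gives
$$\sigma_k\ge|q_k|\sin\vartheta\ge|q_k|/p. \tag{A.2}$$

For $k\le l$, let $u_i$ be the at most $\ell$ points provided by Lemma 2.2, and let $\langle\cdot\rangle$ denote the average over them. Taking real parts gives $|q_k|\ge\cos\vartheta\,\langle|u|\rangle$ and $|q_l|^{-1}\ge\cos\vartheta\,\langle|u|^{-1}\rangle$. The product of these two averages is at least one, so
$$|q_l/q_k|\le\cos^{-2}\vartheta\le2. \tag{A.3}$$
The property of sums noted above gives $|q_l|/\ell\le|u_i|\le\ell|q_k|$. By (A.1),
$$|q_k|\sigma_k=\langle|u|\sigma(u)\rangle,\qquad \sigma_l/|q_l|=\langle\sigma(u)/|u|\rangle .$$
Comparing these averages term by term yields
$$|q_l/q_k|\,\sigma_l\le\ell^2\sigma_k,\qquad|q_l/q_k|\,\sigma_k\le\ell^2\sigma_l. \tag{A.4}$$

**Step 2: proof of (i).** Let $I_j=\{(j-1)p+1,\dots,jp\}$. Since $q_\ell=1/(1+\mu)$, we have $a_m=(1-q_\ell)E_{\ell-1}(v)$. Thus $r_j$ is the product of the $q_k$ with $k\in I_j$, except that in $r_m$ the last factor $q_{\ell-1}$ is replaced by
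$$\tilde q=q_{\ell-1}(1-q_\ell),\qquad\frac1{\tilde q}=\frac{E_2(1+\lambda)}{\mu}=\frac1\mu+2+\frac{E_2(\lambda)}{E_1(\lambda)} .$$
Lemma 2.2 for the set $\Sigma_\theta\setminus\{0\}$ shows that every $q_k$ lies in $\Sigma_\theta$. It also shows that $E_2(\lambda)/E_1(\lambda)\in\Sigma_\theta$, by continuity if some $\lambda_i$ vanish. Hence $\tilde q\in\Sigma_\theta$. Each $r_j$ is therefore a product of $p$ points of $\Sigma_\theta$, and $\delta_j\ge\pi/2-p\theta$.

Put $\eta_j=\pi/2-\arg r_j\in[0,\pi]$. This is the sum of the nonnegative numbers $\vartheta-\arg u$ over the $p$ factors $u$ of $r_j$. Conjugating $\lambda$ replaces $\eta_j$ by $\pi-\eta_j$, and $\delta_j=\min\{\eta_j,\pi-\eta_j\}$.

Since $p\ge2$, the first factor $q_k$ of $r_j$ is never the modified one. By (A.2), $\eta_j\ge\sigma_k\ge|q_k|/p$. Applying this to the conjugate tuple as well gives $\delta_j\ge|q_k|/p$. The remaining claims in (i) now follow from
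$$\frac1{2(1+M)}\le\frac{|q_\ell|}2\le|q_l|\le1\quad(1\le l\le\ell),\qquad\frac{M}{\ell(1+M)}\le|1-q_\ell|=\frac{|\mu|}{|1+\mu|}\le1 .$$

**Step 3: proof of (ii).** We use $|\sin(x+y)|\le|\sin x|+|\sin y|$ repeatedly. For $\psi=\arg(1-q_\ell)$, inequalities (A.2) and (A.3) give
$$|\sin\psi|=|q_\ell|\,|\sin\arg\mu|\le2|q_{\ell-2}|\sin\vartheta\le2\sigma_{\ell-2}.$$
Hence $|\sigma(\tilde q)-\sigma_{\ell-1}|\le2\sigma_{\ell-2}$.

Put $D_j=\sum_{k\in I_j}\sigma_k$. Since $\ell-2\in I_m$, replacing $\sigma_{\ell-1}$ by $\sigma(\tilde q)$ changes $D_m$ by a factor between $1/3$ and $3$. Therefore
$$\sin\eta_j\le3D_j,\qquad D_j\le3\eta_j\qquad(1\le j\le m). \tag{A.5}$$

For $i<j$, pair each $k\in I_i$ with $k'=k+(j-i)p\in I_j$. From $|1-q_\ell|\le1$ and (A.3), we obtain
$$|r_j/r_i|\le\prod_{k\in I_i}|q_{k'}/q_k|\le\cos^{-2p}\vartheta\le4 .$$
Keeping one factor and bounding the others gives $|r_j/r_i|\le4|q_{k'}/q_k|$ for every pair. Summing (A.4) over the pairs then yields
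$$|r_j/r_i|D_j\le4\ell^2D_i,\qquad|r_j/r_i|D_i\le4\ell^2D_j .$$
With (A.5) and $\ell\ge3$, we conclude that
$$\begin{aligned}|\operatorname{Im}(r_j/r_i)|&=|r_j/r_i|\,|\sin(\eta_i-\eta_j)|\le3|r_j/r_i|(D_i+D_j)\\&\le12(1+\ell^2)\min\{D_i,D_j\}\le40\ell^2\min\{\eta_i,\eta_j\}.\end{aligned}$$
The same bound for the conjugate tuple allows us to replace $\eta_i,\eta_j$ by $\delta_i,\delta_j$. ∎

## References

[1] R. Campoy, A product space reformulation with reduced dimension for splitting algorithms, *Comput. Optim. Appl.* 83 (2022).

[2] L. Condat, D. Kitahara, A. Contreras and A. Hirabayashi, Proximal splitting algorithms for convex optimization: a tour of recent advances, with new twists, *SIAM Rev.* 65 (2023).

[3] J. Douglas, Alternating direction methods for three space variables, *Numer. Math.* 4 (1962), 41–63.

[4] J. Douglas and H. H. Rachford, On the numerical solution of heat conduction problems in two and three space variables, *Trans. Amer. Math. Soc.* 82 (1956), 421–439.

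[5] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

[6] K. J. in 't Hout and B. D. Welfert, Stability of ADI schemes applied to convection–diffusion equations with mixed derivative terms, *Appl. Numer. Math.* 57 (2007), 19–35.

[7] W. Hundsdorfer, A note on stability of the Douglas splitting method, *Math. Comp.* 67 (1998), 183–190.

[8] W. Hundsdorfer and J. G. Verwer, *Numerical Solution of Time-Dependent Advection-Diffusion-Reaction Equations*, Springer, 2003.

[9] J. I. Hutchinson, On a remarkable class of entire functions, *Trans. Amer. Math. Soc.* 25 (1923), 325–332.

[10] K. Jiang, X. Su and J. Zhang, A general alternating-direction implicit framework with Gaussian process regression parameter prediction for large sparse linear systems, arXiv:2109.12249.

[11] Y. Malitsky and M. K. Tam, Resolvent splitting for sums of monotone operators with minimal lifting, arXiv:2108.02897.

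[12] M. Morin, S. Banert and P. Giselsson, Frugal splitting operators: representation, minimal lifting, and convergence, arXiv:2206.11177.

[13] D. W. Peaceman and H. H. Rachford, The numerical solution of parabolic and elliptic differential equations, *J. Soc. Indust. Appl. Math.* 3 (1955), 28–41.

[14] E. K. Ryu, Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting, arXiv:1802.07534.

[15] A. Sarshar, S. Roberts and A. Sandu, Alternating directions implicit integration in a general linear method framework, arXiv:1902.00622.
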